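\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\def\bbR{\mathbb{R}}
\def\bbH{\mathbb{H}}
\def\Vor{\mathrm{Vor}}
\def\FR{\mathrm{FR}}
\def\der{\mathrm{d}}

\begin{document}

\title{On the location-scale families whose $f$-divergence Voronoi diagrams are hyperbolic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kullback-Leibler and chi square Voronoi diagrams of univariate Cauchy distributions are known to equal their Fisher-Rao Voronoi diagrams.
We determine which location-scale families on $\bbR^d$ have this property, for every $d\geq 1$.
Under a mild regularity condition on the standard density, we prove that the Voronoi diagrams of a \emph{single} $f$-divergence are those of some complete Riemannian metric if and only if the standard density is, up to an affine map, proportional to $(1+\|x\|^2)^{-d}$.
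In that case all $f$-divergences yield the same hyperbolic Voronoi diagram.
The result holds whenever the generator or its conjugate is H\"older at $0$ with an exponent larger than $\frac12$.
This covers the Kullback-Leibler, chi square, Jensen-Shannon and total variation divergences, and all $\alpha$-divergences except the squared Hellinger divergence.
The exponent $\frac12$ is sharp: we classify, with no assumption on the density, all families with Riemannian Hellinger diagrams, and find a continuum of non-Cauchy families in every dimension.
\end{abstract}

\section{Introduction}

A probability density $p$ on $\bbR^d$, called the \emph{standard density}, generates the \emph{location-scale family}
\begin{equation}
p_\lambda(x)=p_{l,s}(x):=\frac{1}{s^d}\,p\left(\frac{x-l}{s}\right),\qquad \lambda=(l,s)\in\bbH:=\bbR^d\times(0,\infty).
\end{equation}
Given a dissimilarity $D$ on $\bbH$ and sites $\lambda_1,\ldots,\lambda_n$, the \emph{Voronoi cell} of $\lambda_i$ is
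\begin{equation}
\Vor_D(\lambda_i):=\{\lambda\in\bbH\ :\ D(\lambda_i:\lambda)\leq D(\lambda_j:\lambda)\ \text{ for all } j\}.
\end{equation}
We take for $D$ an \emph{$f$-divergence}~\cite{Csiszar}, that is, $D(\lambda:\lambda')=I_f[p_\lambda:p_{\lambda'}]$ with
\begin{equation}
I_f[p:q]:=\int p(x)f\left(\frac{q(x)}{p(x)}\right)\der x\in[0,\infty],
\end{equation}
and with the usual conventions where a density vanishes.
A \emph{generator} $f$ is a convex function on $(0,\infty)$ which vanishes at $1$ and is strictly convex at $1$.
The \emph{conjugate} generator $f^*(u):=uf(1/u)$ gives the reverse divergence, and hence the dual Voronoi diagram.

We say that the $I_f$-diagrams of the family are \emph{Riemannian} if $\bbH$ carries a smooth complete Riemannian metric whose geodesic distance has the same Voronoi cells as $D$, for every finite set of sites.
The Fisher metric, when it is defined, is homogeneous and therefore complete.
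Agreement with the Fisher-Rao diagrams is thus a special case of being Riemannian.

Nielsen~\cite[Theorem~5]{N20} proved that the Kullback-Leibler (KL), chi square and Fisher-Rao diagrams of the univariate Cauchy family are one and the same hyperbolic Voronoi diagram.
Nielsen and Okamura~\cite{NO23} extended this to $f$-divergences between univariate Cauchy distributions, showed that the KL divergence between multivariate Cauchy distributions is asymmetric, and later treated general group invariance~\cite{NO26}.
Sablica and Hornik~\cite{SH} proved that the KL divergence between spherical Cauchy distributions is an increasing function of the hyperbolic distance.
The positive results on $f$-divergences rest on the M\"obius equivariance of the family~\cite{Letac,McCullagh,KM}.
Knight~\cite{Knight} and Dunau and S\'enateur~\cite{DS} showed that closure under inversions of the sample space characterizes the Cauchy type and its conformal analogue on $\bbR^d$.

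A coincidence of Voronoi diagrams is a much weaker piece of information.
It concerns one number per pair of distributions, and provides no transformation of the sample space.
In this paper, we show that for a large class of divergences it nevertheless determines the family, and that for the Hellinger divergence it does not.
This problem differs from the question of~\cite[Remark~4]{NO23} on the simultaneous symmetry of all $f$-divergences: we use only one divergence, which may be symmetric by definition.

Our contributions and the plan of the paper are the following.

Section~\ref{sec:IG} recalls the conformal Cauchy family on $\bbR^d$ and shows that all its $f$-divergence diagrams are hyperbolic (Proposition~\ref{prop:direct}), which is a short extension of~\cite{NO23,SH}.
It then proves that Riemannian diagrams of a location-scale family are always hyperbolic (Proposition~\ref{prop:reduction}).
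Section~\ref{sec:main} contains our main result (Theorem~\ref{thm:main}), which turns the theorem of~\cite{N20} into an equivalence valid in every dimension: among tame families, one Riemannian divergence forces the conformal Cauchy family, provided that $f$ or $f^*$ is H\"older at $0$ with exponent larger than $\frac12$.
Section~\ref{sec:Hellinger} classifies all families with Riemannian Hellinger diagrams (Theorem~\ref{thm:Hellinger}) and deduces that this exponent cannot be lowered (Corollary~\ref{cor:sharp}).
Section~\ref{sec:concl} summarizes the results and states what remains open.

\section{Information geometry of location-scale families}\label{sec:IG}

The Poincar\'e metric of $\bbH$, its distance and its Laplacian are given by
\begin{equation}\label{eq:poincare}
g_P=\frac{\|\der l\|^2+\der s^2}{s^2},\qquad
\cosh\rho_P(\lambda_1,\lambda_2)=1+\frac{\|\lambda_1-\lambda_2\|^2}{2s_1s_2},\qquad
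\Delta=s^2\Delta_l+(s\partial_s)^2-d\,s\partial_s .
\end{equation}
The \emph{location-scale group} consists of the maps $(l,s)\mapsto(l_0+s_0l,s_0s)$.
It acts simply transitively on $\bbH$, and preserves both $\rho_P$ and $I_f[p_\lambda:p_{\lambda'}]$.

\subsection{The conformal Cauchy manifold}

The \emph{conformal Cauchy family}~\cite{Letac,DS} has densities
\begin{equation}
c_{l,s}(x):=\frac{\Gamma(d)}{\pi^{d/2}\Gamma(d/2)}\left(\frac{s}{s^2+\|x-l\|^2}\right)^d,\qquad c:=c_{0,1}.
\end{equation}
These are the isotropic Student densities with $d$ degrees of freedom.
For $d=1$ they are the Cauchy densities, and stereographic projection turns them into the spherical Cauchy densities.
Their Fisher metric is~\cite{KM}
\begin{equation}\label{eq:fisher}
g_\FR=\frac{d^2}{d+1}\,g_P .
\end{equation}

\begin{Proposition}\label{prop:direct}
For every $d\geq1$ and every generator $f$, we have $I_f[c_\lambda:c_{\lambda'}]=h_f(\rho_P(\lambda,\lambda'))$ for a finite, strictly increasing function $h_f$.
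\end{Proposition}

\begin{proof}
The isometries of $\bbH$ are generated by the Euclidean similarities preserving $\bbH$ and by the inversion $\lambda^\circ=\lambda/\|\lambda\|^2$.
Each isometry $\gamma$ acts on the boundary $\bbR^d\cup\{\infty\}$ and sends the law $c_\lambda$ to $c_{\gamma\lambda}$.
This is clear for similarities.
For the inversion, identify $x$ with $(x,0)$.
The identity $\|\lambda^\circ-x^\circ\|=\|\lambda-x\|/(\|\lambda\|\,\|x\|)$ gives $c_{\lambda^\circ}(x^\circ)=\|x\|^{2d}c_\lambda(x)$, and the Jacobian of $x\mapsto x^\circ$ has modulus $\|x\|^{-2d}$.
Since isometries act transitively on pairs at a given distance, the divergence is a function $h_f$ of $\rho_P$.

The ratio $c_\lambda/c$ is bounded away from $0$ and $\infty$, locally uniformly in $\lambda$.
So $\Phi(\lambda):=I_f[c:c_\lambda]$ is finite and continuous, and it vanishes only at $(0,1)$.
The function $s^d$ is harmonic for $\Delta$.
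Composing it with the inversion centered at $x$, we see that $\lambda\mapsto c_\lambda(x)$ is harmonic.
By Jensen's inequality, $\Phi$ has the sub-mean value property on geodesic spheres.
If $h_f(r_1)\geq h_f(r_2)$ with $r_1<r_2$, then the maximum of $\Phi$ on the closed ball of center $(0,1)$ and radius $r_2$ is attained at an interior point.
By the strong maximum principle $\Phi$ is constant on that ball, a contradiction.
\end{proof}

Consequently, for fixed $d$, all these diagrams can be built from one clipped power diagram in the Klein model~\cite{NN10}, in $O(n\log n+n^{\lceil (d+1)/2\rceil})$ time~\cite{Aurenhammer}.

\subsection{Riemannian Voronoi diagrams are hyperbolic}\label{sec:reduction}

Let $Y$ have density $p$.
An \emph{affine image} of $p$ is the density $\tilde p$ of $M(Y-b)$, where $M$ is an invertible matrix and $b\in\bbR^d$.
The map $x\mapsto Mx$ sends the law $p_{l,s}$ to $\tilde p_{\tilde l,s}$, where
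\begin{equation}\label{eq:linear}
\tilde l=M(l+sb).
\end{equation}
Up to this linear change of parameters, the two families have the same $f$-divergences and the same Fisher metric.
In particular, the diagrams of one are Riemannian if and only if those of the other are.

\begin{Proposition}\label{prop:reduction}
Let $p$ be any probability density and $f$ any generator.
If the $I_f$-diagrams are Riemannian then, after replacing $p$ by an affine image,
\begin{equation}\label{eq:radial}
I_f[p_\lambda:p_{\lambda'}]=h(\rho_P(\lambda,\lambda'))
\end{equation}
for a finite, strictly increasing function $h$.
\end{Proposition}

\begin{proof}
Let $g$ be the complete metric and $\rho$ its distance.
The diagrams with two sites give
\begin{equation}\label{eq:order}
D(\lambda_1:\lambda)\leq D(\lambda_2:\lambda)\iff\rho(\lambda_1,\lambda)\leq\rho(\lambda_2,\lambda).
\end{equation}
Let $\gamma$ belong to the location-scale group, and let $\rho'$ be the distance of $g':=\gamma^*g$.
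Since $\gamma$ preserves $D$, two points which are $\rho$-equidistant from $\lambda$ are also $\rho'$-equidistant from $\lambda$.
Apply this to the points $\exp_\lambda(tv)$, where $v$ ranges over the $g$-unit vectors, and let $t\to0$.
We obtain $g'=m^2g$ for a smooth positive function $m$.

Next, join two points by a minimizing $g$-geodesic and cut it into $n$ arcs of equal length.
The $\rho'$-distances between consecutive division points are all equal.
Comparing the first with the last as $n\to\infty$ shows that $m$ takes the same value at both ends.
Thus $m$ is constant.
If $m\neq1$, then $\gamma$ or $\gamma^{-1}$ is a contraction of a complete metric space and has a fixed point.
As the action is free, $\gamma$ is then the identity, contradicting $m\neq1$.

Hence $g$ is invariant.
Completing the square at $(0,1)$, we can write
\begin{equation*}
g=\kappa\,\frac{\|M(\der l+b\,\der s)\|^2+\der s^2}{s^2},\qquad\kappa>0,
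\end{equation*}
and the change of parameters of Eq.~\ref{eq:linear} turns $g$ into $\kappa g_P$.
By Eq.~\ref{eq:order}, we now have $D(\lambda:(0,1))=h(\rho_P(\lambda,(0,1)))$ for a strictly increasing $h:[0,\infty)\to[0,\infty]$.
Such a function is finite, and invariance gives Eq.~\ref{eq:radial}.
\end{proof}

\section{Characterization of the Cauchy Voronoi diagrams by a single divergence}\label{sec:main}

\subsection{H\"older generators and tame densities}

We consider the following condition on the generator:
\begin{itemize}
\item[(H)] For $\varphi=f$ or for $\varphi=f^*$, the limit $\varphi(0)$ is finite and $|\varphi(u)-\varphi(0)|=O(u^a)$ as $u\to0$, for some $a>\frac12$.
\end{itemize}
It requires no differentiability, and places no restriction on the growth of $\varphi$ at infinity.
It holds for the KL divergence ($\varphi(u)=u\log u$), the chi square divergence ($(u-1)^2$), the total variation ($\frac12|u-1|$), the triangular divergence ($(u-1)^2/(u+1)$) and the Jensen-Shannon divergence.
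It also holds for the \emph{$\alpha$-divergences}
\begin{equation}
I_\alpha[p:q]:=\frac{1-C_\alpha[p:q]}{\alpha(1-\alpha)},\qquad C_\alpha[p:q]:=\int p^\alpha q^{1-\alpha}\,\der x,\qquad\alpha\notin\{0,1\},
\end{equation}
except for the squared Hellinger divergence $\alpha=\frac12$.

We call a density $p$ \emph{tame} if it is continuous and positive, has a finite moment of some order $\varepsilon>0$, and satisfies, for some $N\geq2$,
\begin{equation}\label{eq:tame}
p(t(x+z))\leq N\,t^{-d}\,p(x)\qquad\text{whenever}\quad t\geq N,\quad\|x\|\geq N,\quad\|z\|\leq\|x\|/N.
\end{equation}
In words, $\|x\|^dp(x)$ is eventually almost decreasing along narrow cones.
A continuous positive density is tame if it is radial and $\|x\|^{d+\varepsilon}p(x)$ is eventually non-increasing for some $\varepsilon>0$.
For $d=1$, it suffices that this monotonicity holds on each half-line.
Thus the normal, Student, Laplace, logistic and Gumbel densities are tame.
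So is any continuous density which lies between two positive multiples of a tame one.

Affine images of tame densities are tame, with a larger $N$.
This follows from the identity $At(x+z)+b=t(x'+z')$, where $x'=Ax+b$ and $z'=Az-(1-1/t)b$.

Below, $C$ denotes a positive constant which may change from line to line.

\begin{Lemma}\label{lem:tails}
Let $p$ be tame, and let $T(r):=\int_{\|x\|>r}p(x)\,\der x$.
\begin{enumerate}
\item[(a)] We have $0<T(r)\leq Cr^{-\varepsilon}$.
\item[(b)] For fixed $l\in\bbR^d$ and $\delta>0$, the ratio $p_{l,s}(x)/p(x)$ is bounded over $s\leq1/N$ and $\|x-l\|\geq\delta$.
\item[(c)] We have $p_{l,N}(x)\geq p(x)/N$ whenever $\|x\|\geq N^2+(N+1)\|l\|$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Part (a) follows from positivity and Markov's inequality.

For (b), if $\|x\|\geq N\max(1,\|l\|)$, then Eq.~\ref{eq:tame} with $t=1/s$ and $z=-l$ bounds the ratio by $N$.
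The other points $x$ lie in a ball, on which $p$ is bounded below.
Moreover, Eq.~\ref{eq:tame} with $z=0$ on the sphere of radius $N$, together with continuity, gives $p(y)\leq C\|y\|^{-d}$ for all $y\neq0$.
Hence $p_{l,s}(x)\leq C\delta^{-d}$.

For (c), put $x'=(x-l)/N$ and $z=l/N$.
Then $\|x'\|\geq N+\|l\|$ and $x=N(x'+z)$.
So Eq.~\ref{eq:tame} gives $p(x)\leq N^{1-d}p(x')=Np_{l,N}(x)$.
\end{proof}

\subsection{The characterization theorem}

We can now state our main result:

\begin{Theorem}\label{thm:main}
Let $d\geq1$, let $p$ be a tame density on $\bbR^d$, and let $f$ be a generator satisfying {\rm(H)}.
The following statements about the location-scale family of $p$ are equivalent.
\begin{enumerate}
\item[(i)] The $I_f$-diagrams are Riemannian.
\item[(ii)] The Fisher metric is defined, and the Voronoi diagrams of the Fisher-Rao distance and of the divergences of all generators coincide. After a linear change of parameters, they are the hyperbolic Voronoi diagrams of $\bbH$.
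\item[(iii)] The density $p$ is an affine image of the conformal Cauchy density $c$.
\end{enumerate}
\end{Theorem}

The idea is to compare two concentrated members of the family, placed at different locations.
If $p$ is not conformal Cauchy, this comparison shows that the divergence converges quickly to a finite limit as the hyperbolic distance grows.
The overlap between the tails of distant translates shows that it converges slowly.
The two rates are incompatible when $a>\frac12$.

\begin{proof}
The implication (iii)$\Rightarrow$(ii) follows from Proposition~\ref{prop:direct} and Eqs.~\ref{eq:fisher} and~\ref{eq:linear}, and (ii)$\Rightarrow$(i) is immediate.

Assume (i).
After passing to an affine image, which is again tame, Eq.~\ref{eq:radial} holds.
In particular $I_f=I_{f^*}$ on the family, so we may assume that (H) holds with $\varphi=f$.
We may also assume that $\frac12<a<1$.
Put
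\begin{equation*}
F(u):=f(u)-f(0),\qquad k(u):=F(u)/u .
\end{equation*}
Then $|F(u)|\leq Cu^a$ on each bounded interval.
Since $F$ is convex, vanishes at $0$ and is not linear, the function $k$ is non-decreasing and not constant.

By Eq.~\ref{eq:poincare}, $2\cosh\rho_P((0,1),(l,s))=(1+\|l\|^2+s^2)/s$.
So there is an increasing function $H:[2,\infty)\to\bbR$ such that
\begin{equation}\label{eq:H}
H\left(\frac{1+\|l\|^2+s^2}{s}\right)=\int p(x)\,F\left(\frac{p_{l,s}(x)}{p(x)}\right)\der x
=\int p(y)\,k\left(\frac{p(y)}{s^d\,p(l+sy)}\right)\der y ,
\end{equation}
where $x=l+sy$.
The integrals converge absolutely because the divergence is finite.

We must show that $Q(l):=(1+\|l\|^2)^d\,p(l)$ is constant.
Suppose instead that $Q(l_1)>Q(l_2)$, and choose $\theta>1$ and $A$ with
\begin{equation*}
Q(l_2)<A<\theta^{-d}Q(l_1).
\end{equation*}

\emph{Step 1: an upper bound on $H(\infty)-H(R)$.}
For large $R$, let $s_1$ and $s_2$ be the smaller roots of
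\begin{equation*}
\frac{1+\|l_1\|^2+s_1^2}{s_1}=\theta R,\qquad\frac{1+\|l_2\|^2+s_2^2}{s_2}=R .
\end{equation*}
As $R\to\infty$, we have $Rs_1\to(1+\|l_1\|^2)/\theta$ and $Rs_2\to1+\|l_2\|^2$.
Hence $(Rs_1)^dp(l_1)\to\theta^{-d}Q(l_1)$ and $(Rs_2)^dp(l_2)\to Q(l_2)$.
By continuity of $p$, there is an $\eta>0$ such that, for all large $R$,
\begin{equation*}
s_2^d\,p(l_2+s_2y)\leq AR^{-d}\leq s_1^d\,p(l_1+s_1y)\qquad\text{whenever }\|y\|\leq\eta R .
\end{equation*}
As $k$ is non-decreasing, the ball $\|y\|\leq\eta R$ contributes no more to the last integral of Eq.~\ref{eq:H} at $(l_1,s_1)$ than it does at $(l_2,s_2)$.

In the variable $x$, the complement of this ball is $E_i:=\{x:\|x-l_i\|>\eta Rs_i\}$, and $\eta Rs_i\geq\eta/\theta$.
By Lemma~\ref{lem:tails}(b), the ratio $p_{l_i,s_i}/p$ is bounded on $E_i$, uniformly for large $R$.
H\"older's inequality then yields
\begin{equation*}
\int_{E_i}p\,\left|F\left(\frac{p_{l_i,s_i}}{p}\right)\right|\leq C\int_{E_i}p_{l_i,s_i}^a\,p^{1-a}\leq C\left(\int_{E_i}p_{l_i,s_i}\right)^a=C\,T(\eta R)^a .
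\end{equation*}
Therefore $H(\theta R)-H(R)\leq C\,T(\eta R)^a$ for all large $R$.

Fix $a'\in(\frac12,a)$.
By Lemma~\ref{lem:tails}(a), $T(\eta\theta^jR)^a\leq C\,\theta^{-j\varepsilon(a-a')}\,T(\eta R)^{a'}$ for all $j\geq0$.
Summing the increments of $H$ along $R,\theta R,\theta^2R,\ldots$, we find that $H(\infty)$ is finite and that
\begin{equation}\label{eq:upper}
H(\infty)-H(R)\leq C\,T(\eta R)^{a'}\qquad\text{for all large }R.
\end{equation}

\emph{Step 2: a lower bound on $H(\infty)-H(R)$.}
Let $m_s$ and $n_s$ be the masses of the ball $\|x\|\leq\sqrt s$ under $p_{0,s}$ and $p$, respectively.
As $s\to0$, we have $m_s\to1$ and $n_s\to0$.
Jensen's inequality on this ball and on its complement gives
\begin{equation*}
H\left(s+\frac1s\right)\geq m_s\,k\left(\frac{m_s}{n_s}\right)+(1-n_s)\,F\left(\frac{1-m_s}{1-n_s}\right).
\end{equation*}
In the limit we get $k(\infty)\leq H(\infty)<\infty$.

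The function $G(u):=k(\infty)u-F(u)=u\,(k(\infty)-k(u))$ is concave and non-negative on $[0,\infty)$, and is not identically zero.
It is therefore non-decreasing, and positive on $(0,\infty)$.
For large $R$, choose $l$ with $(1+\|l\|^2+N^2)/N=R$, so that $\|l\|\leq\sqrt{NR}$.
By Eq.~\ref{eq:H} and Lemma~\ref{lem:tails}(c), there is a constant $L$ such that, for all large $R$,
\begin{equation}\label{eq:lower}
H(\infty)-H(R)\geq k(\infty)-H(R)=\int p\,G\left(\frac{p_{l,N}}{p}\right)\geq G\left(\frac1N\right)T(L\sqrt R).
\end{equation}

\emph{Step 3: the two bounds are incompatible.}
The function $\tau:=-\log T$ is finite and increases to infinity.
By Eqs.~\ref{eq:upper} and~\ref{eq:lower}, we have $a'\tau(\eta R)\leq\tau(L\sqrt R)+C$.
Since $a'>\frac12$, we can choose $\frac1{a'}<\beta<\zeta<2$.
With $r=L\sqrt R$, we have $\eta R\geq r^\zeta$ for large $r$.
So there is an $r_0>1$ such that
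\begin{equation*}
\tau(r^\zeta)\leq\beta\,\tau(r)\qquad\text{for all }r\geq r_0.
\end{equation*}
Iterating gives $\tau(r_0^{\zeta^n})\leq\beta^n\tau(r_0)$.
But Lemma~\ref{lem:tails}(a) gives $\tau(r_0^{\zeta^n})\geq\varepsilon\zeta^n\log r_0-C$, which is a contradiction for large $n$.
Thus $Q$ is constant and $p=c$.
\end{proof}

\begin{Corollary}\label{cor:student}
Consider any one of the KL, chi square, Jensen-Shannon and total variation divergences.
\begin{enumerate}
\item[(a)] The Cauchy family is the only tame univariate location-scale family on which this divergence yields the Fisher-Rao Voronoi diagrams.
\item[(b)] On a scale-isotropic Student family on $\bbR^d$, its diagrams are Riemannian if and only if the number of degrees of freedom equals $d$.
\end{enumerate}
\end{Corollary}

\begin{proof}
For (a), the affine images of $c$ are the Cauchy densities.
For (b), Student densities are tame, and affine maps preserve their tail exponent.
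\end{proof}

\begin{Remark}
The usual $d$-variate Cauchy distribution has one degree of freedom.
Its scale-isotropic family has a hyperbolic Fisher-Rao geometry (compare~\cite[Remark~1]{N20}).
Yet for $d\geq2$, its KL diagrams are not those of any complete Riemannian metric.
\end{Remark}

\section{Hellinger Voronoi diagrams}\label{sec:Hellinger}

We now consider $I_{1/2}[p:q]=4\left(1-\int\sqrt{pq}\,\der x\right)$, whose generator has H\"older exponent exactly $\frac12$ at $0$.
In this section the standard density is arbitrary.

\subsection{Classification of the standard densities}

We write $\hat u(\xi)=\int u(x)e^{-i\langle x,\xi\rangle}\der x$ for the Fourier transform, and set
\begin{equation}
w_\nu(x):=(1+\|x\|^2)^{-\frac d2-\nu}.
\end{equation}
For $0\leq\nu<\frac d2$, we call a non-zero positive Radon measure $\mu$ on $\bbR^d$ \emph{$\nu$-admissible} if
\begin{itemize}
\item $\mu(tE)=t^\nu\mu(E)$ for all $t>0$ and all Borel sets $E$, and
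\item $\hat\mu$ is a function whose modulus is a constant multiple of $\|\xi\|^{-\nu}$.
\end{itemize}
The $0$-admissible measures are the positive multiples of the Dirac mass at the origin.
For $\nu>0$, the Riesz measure $\|x\|^{\nu-d}\der x$ is $\nu$-admissible.
Appendix~\ref{sec:bessel} collects the facts we need about the modified Bessel function $K_\nu$, and shows that $\mu*w_\nu\in L^2$ for $\nu$-admissible $\mu$.

\begin{Theorem}\label{thm:Hellinger}
A location-scale family on $\bbR^d$ has Riemannian Hellinger diagrams if and only if its standard density is an affine image of a density
\begin{equation}\label{eq:exotic}
p\ \propto\ (\mu*w_\nu)^2,\qquad 0\leq\nu<\frac d2,\quad\mu\ \text{$\nu$-admissible}.
\end{equation}
For the density of Eq.~\ref{eq:exotic}, and with $\alpha=\frac12+\frac\nu d$, we have
\begin{equation}\label{eq:transfer}
C_{1/2}[p_{\lambda_1}:p_{\lambda_2}]=C_\alpha[c_{\lambda_1}:c_{\lambda_2}],\qquad g_\FR=\frac{d^2-4\nu^2}{d+1}\,g_P .
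\end{equation}
Its Hellinger and Fisher-Rao diagrams are thus both the hyperbolic Voronoi diagram.
The case $\nu=0$ is the conformal Cauchy family.
\end{Theorem}

The proof of necessity uses Selberg's observation that the Laplacian acts in the same way on both arguments of a function of the distance~\cite{Selberg}.
A related Fourier reduction to a Bessel equation, for radial wavelets with a weighted harmonic transform, appears in Kalaj and Ramos~\cite{KR}.

\begin{proof}
Let $u:=\sqrt p\in L^2$ and $Z_\xi(s):=s^{d/2}\hat u(s\xi)$.
By Plancherel's theorem,
\begin{equation}\label{eq:B}
B(\lambda_1,\lambda_2):=C_{1/2}[p_{\lambda_1}:p_{\lambda_2}]=\frac1{(2\pi)^d}\int e^{i\langle l_2-l_1,\xi\rangle}\,Z_\xi(s_1)\,\overline{Z_\xi(s_2)}\,\der\xi .
\end{equation}

\emph{Sufficiency.}
Let $p$ be as in Eq.~\ref{eq:exotic}.
By Eq.~\ref{eq:uhat}, $B$ is a constant multiple of
\begin{equation}\label{eq:KK}
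(s_1s_2)^{d/2}\int e^{i\langle l_2-l_1,\xi\rangle}K_\nu(s_1\|\xi\|)\,K_\nu(s_2\|\xi\|)\,\der\xi .
\end{equation}
On the other hand, $c^\alpha\propto w_\nu$ and $c^{1-\alpha}\propto w_{-\nu}$.
By Eq.~\ref{eq:what}, the Fourier transforms of $c_\lambda^\alpha$ and $c_\lambda^{1-\alpha}$ are constant multiples of
\begin{equation*}
e^{-i\langle l,\xi\rangle}s^{d/2}\|\xi\|^{\nu}K_\nu(s\|\xi\|)\qquad\text{and}\qquad e^{-i\langle l,\xi\rangle}s^{d/2}\|\xi\|^{-\nu}K_\nu(s\|\xi\|).
\end{equation*}
Parseval's formula applies to this pair: for $\nu=0$ both functions are in $L^2$, and for $\nu>0$ both $w_\nu$ and $\hat w_{-\nu}$ are integrable.
So $C_\alpha[c_{\lambda_1}:c_{\lambda_2}]$ is also a constant multiple of Eq.~\ref{eq:KK}.
Both coefficients equal $1$ on the diagonal, so they are equal.
Equivalently,
\begin{equation}\label{eq:Itransfer}
I_{1/2}[p_{\lambda_1}:p_{\lambda_2}]=4\alpha(1-\alpha)\,I_\alpha[c_{\lambda_1}:c_{\lambda_2}],
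\end{equation}
which is a strictly increasing function of $\rho_P$ by Proposition~\ref{prop:direct}.

The functions $\|\xi\|K_\nu(\|\xi\|)$ and $\|\xi\|K_\nu'(\|\xi\|)$ are in $L^2$.
Hence $\lambda\mapsto\sqrt{p_\lambda}$ is continuously differentiable in $L^2$, and the Fisher metric $4\|\der\sqrt{p_\lambda}\|_{L^2}^2$ is defined.
Expanding Eq.~\ref{eq:Itransfer} to second order on the diagonal and using Eq.~\ref{eq:fisher}, we get $g_\FR=4\alpha(1-\alpha)\frac{d^2}{d+1}g_P$, as claimed.

\emph{Necessity, Step 1: Bessel's equation.}
By Proposition~\ref{prop:reduction}, we may assume that $B=\psi(\cosh\rho_P)$.
The function $\psi$ is continuous, because translations and dilations act continuously on $L^2$.
Let $\Delta_1$ and $\Delta_2$ denote the Laplacians in $\lambda_1$ and $\lambda_2$.
Then
\begin{equation}\label{eq:selberg}
\Delta_1B=\Delta_2B
\end{equation}
in the sense of distributions.
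Indeed, for smooth $\psi$ both sides equal $(z^2-1)\psi''(z)+(d+1)z\psi'(z)$ at $z=\cosh\rho_P$, and a continuous $\psi$ is a locally uniform limit of smooth functions.

Integration in polar coordinates shows that $Z_\xi\in L^2(\der s/s)$ for almost every $\xi$.
Let $\mathcal{L}_\xi:=(s\partial_s)^2-d\,s\partial_s-s^2\|\xi\|^2$.
Test Eq.~\ref{eq:selberg} against $\chi_1(s_1)\chi_2(s_2)$, with real $\chi_i\in C_c^\infty(0,\infty)$.
By Eq.~\ref{eq:B} and the injectivity of the Fourier transform in $l_2-l_1$, we have for almost every $\xi$
\begin{equation*}
\langle\mathcal{L}_\xi Z_\xi,\chi_1\rangle\,\overline{\langle Z_\xi,\chi_2\rangle}=\langle Z_\xi,\chi_1\rangle\,\overline{\langle\mathcal{L}_\xi Z_\xi,\chi_2\rangle}.
\end{equation*}
Using a countable dense family of test functions, we can make the exceptional set independent of $\chi_1$ and $\chi_2$.
If $Z_\xi\neq0$, choose $\chi_2$ with $\langle Z_\xi,\chi_2\rangle\neq0$.
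This gives $\mathcal{L}_\xi Z_\xi=\kappa Z_\xi$ for a number $\kappa=\kappa(\xi)$, and taking $\chi_1=\chi_2$ shows that $\kappa$ is real.

It follows that, for almost every unit vector $\omega$, the function $v(r):=\hat u(r\omega)$ solves
\begin{equation}\label{eq:bessel}
(r\partial_r)^2v=(r^2+\nu^2)\,v
\end{equation}
for a real number $\nu^2=\kappa+d^2/4$, which may depend on $\omega$.
Since $v\in L^2(r^{d-1}\der r)$, we get $v=m(\omega)K_\nu$ for a complex number $m(\omega)$.

Now $|\hat u|^2$ is the Fourier transform of the radial function $l\mapsto B((0,1),(l,1))$, so it is radial.
Hence the non-zero function $r\mapsto|m(\omega)K_{\nu(\omega)}(r)|$ is the same for almost every $\omega$.
Its asymptotics at infinity determine $|m(\omega)|$, and Eq.~\ref{eq:bessel} then determines $\nu(\omega)^2$.
We conclude that
\begin{equation}\label{eq:form}
\hat u(\xi)=m(\xi/\|\xi\|)\,K_\nu(\|\xi\|),
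\end{equation}
where $|m|$ is a positive constant and $\nu^2$ is a real constant.

\emph{Necessity, Step 2: positivity.}
Suppose that $\nu^2<0$.
Then $K_\nu$ is bounded, and its zeros accumulate at $0$.
A non-negative function with bounded Fourier transform is integrable, as one sees by testing against wider and wider Gaussians.
So $\hat u$ is continuous with $\hat u(0)>0$, which contradicts Eq.~\ref{eq:form}.
We may therefore take $\nu\geq0$, and $\hat u\in L^2$ forces $\nu<\frac d2$.

For $t\geq2$, the positive measure $t^du(tx)\,\der x/K_\nu(1/t)$ has Fourier transform
\begin{equation*}
m(\xi/\|\xi\|)\,\frac{K_\nu(\|\xi\|/t)}{K_\nu(1/t)} .
\end{equation*}
By Eq.~\ref{eq:ratio} and dominated convergence, these transforms converge as tempered distributions to $m(\xi/\|\xi\|)\|\xi\|^{-\nu}$ when $t\to\infty$.
The measures therefore converge to a positive distribution, that is, to a Radon measure $\mu$, which has this Fourier transform.
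As $\hat\mu$ is homogeneous of degree $-\nu$, the measure $\mu$ is $\nu$-admissible.
Comparing Eq.~\ref{eq:form} with Eq.~\ref{eq:uhat}, we obtain $u\propto\mu*w_\nu$.
\end{proof}

\subsection{Non-Cauchy families and sharpness of the exponent}

On the real line, the classification is given by a closed-form formula:

\begin{Corollary}\label{cor:line}
A univariate location-scale family has Riemannian Hellinger diagrams if and only if it contains a density
\begin{equation}\label{eq:line}
p(x)\ \propto\ \frac{\left(A_+\big(\sqrt{1+x^2}+x\big)^{\nu}+A_-\big(\sqrt{1+x^2}-x\big)^{\nu}\right)^2}{1+x^2},
\end{equation}
where $0\leq\nu<\frac12$, $A_\pm\geq0$ and $A_++A_->0$.
\end{Corollary}

\begin{proof}
The case $\nu=0$ is the Cauchy density, so let $0<\nu<\frac12$.
The real functions $u$ whose Fourier transform is a constant multiple of $K_\nu(|\xi|)$ on each half-line form a real vector space $V$.
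The two constants are complex conjugates, so they have equal modulus, and $\dim V=2$.
By Eq.~\ref{eq:uhat} and Step~2 above, the functions $\mu*w_\nu$ are exactly the non-zero, non-negative elements of $V$.

For $u\in V$, both $\xi\hat u$ and $\xi^2\hat u'$ are locally absolutely continuous.
Hence $(\xi\partial_\xi)^2\hat u=(\xi^2+\nu^2)\hat u$ holds on the whole line in the sense of distributions.
Inverting the Fourier transform gives
\begin{equation*}
(1+x^2)u''+3xu'+(1-\nu^2)u=0,
\end{equation*}
and $V$ is the full space of real solutions by a dimension count.
With $x=\sinh t$, the equation reads $\partial_t^2(u\cosh t)=\nu^2\,u\cosh t$.
So $u=(A_+e^{\nu t}+A_-e^{-\nu t})/\cosh t$, which is non-negative exactly when $A_\pm\geq0$.
Finally, the reflection $x\mapsto-x$ only exchanges $A_+$ and $A_-$.
\end{proof}

For $A_-=0$, Eq.~\ref{eq:line} is the skew $t$-density of Jones and Faddy~\cite{JF} with parameters $(\frac12+\nu,\frac12-\nu)$.

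\begin{Corollary}\label{cor:sharp}
For every $d\geq1$ and $0<\nu<\frac d2$, the density $p\propto(\|\cdot\|^{\nu-d}*w_\nu)^2$ is tame.
Its Hellinger diagrams equal its Fisher-Rao diagrams, but its $I_f$-diagrams are not Riemannian for any $f$ satisfying {\rm(H)}.
In particular, Theorem~\ref{thm:main} fails in every dimension if $a=\frac12$ is allowed in {\rm(H)}.
\end{Corollary}

\begin{proof}
The function $u(x)=\int\|y\|^{\nu-d}w_\nu(x-y)\,\der y$ is continuous and positive.
For large $\|x\|$, the region $\|y\|\geq\|x\|/2$ contributes $O(\|x\|^{\nu-d})$, because $w_\nu$ is integrable.
The region $\|y\|<\|x\|/2$ contributes $O(\|x\|^{-\nu-d})$.
The unit ball around $x$ contributes at least a constant times $\|x\|^{\nu-d}$.
So $p$ lies between two positive multiples of $(1+\|x\|)^{2\nu-2d}$.
Since $d<2d-2\nu<2d$, it is tame and is not an affine image of $c$.
We conclude with Theorems~\ref{thm:main} and~\ref{thm:Hellinger}.
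\end{proof}

\section{Conclusion}\label{sec:concl}

We have shown that the agreement between divergence and Fisher-Rao Voronoi diagrams found in~\cite{N20} has an exact counterpart in each dimension, namely the Student family with $d$ degrees of freedom.
Among tame families, a single divergence satisfying (H) detects this family, even when the Riemannian metric is left unspecified (Theorem~\ref{thm:main}).
The Hellinger divergence behaves differently.
Each Chernoff coefficient $C_\alpha$ of the conformal Cauchy family, with $\frac12<\alpha<1$, is the Bhattacharyya coefficient of other location-scale families, and these account for all the additional solutions (Theorem~\ref{thm:Hellinger}).
Together, the two theorems settle the problem for every $\alpha$-divergence on tame families (Table~\ref{tab:summary}).

\begin{table}[ht]
\centering
\begin{tabular}{lll}
Divergence & Assumption on $p$ & Riemannian diagrams iff $p$ is\\ \hline
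KL, chi square, $I_\alpha$ with $\alpha\neq\frac12$ & tame & $\propto(1+\|x\|^2)^{-d}$\\
Jensen-Shannon, total variation, any $f$ with (H) & tame & $\propto(1+\|x\|^2)^{-d}$\\
Squared Hellinger & none & $\propto(\mu*w_\nu)^2$, $0\leq\nu<\frac d2$\\ \hline
\end{tabular}
\caption{Standard densities, up to affine images, whose Voronoi diagrams are Riemannian and hence hyperbolic.}
\label{tab:summary}
\end{table}

Two questions are left open.
We do not know whether tameness can be removed from Theorem~\ref{thm:main}.
Nor have we classified the solutions for the other generators which violate (H), such as that of the Jeffreys divergence.

\appendix

\section{Bessel functions and Fourier transforms}\label{sec:bessel}

We use the following classical facts~\cite[\S\S10.25, 10.30, 10.45]{DLMF}.
For real $\nu^2$, the function $K_\nu=K_{-\nu}$ is the real solution of Eq.~\ref{eq:bessel} with $K_\nu(r)\sim\sqrt{\pi/(2r)}\,e^{-r}$ as $r\to\infty$.
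Every solution which is not a multiple of $K_\nu$ grows exponentially.
As $r\to0$:
\begin{itemize}
\item $K_\nu(r)\sim2^{\nu-1}\Gamma(\nu)r^{-\nu}$ if $\nu>0$;
\item $K_0(r)\sim\log(1/r)$;
\item $K_\nu(r)=A\sin(|\nu|\log r+\phi)+O(r^2)$, with $A\neq0$, if $\nu^2<0$.
\end{itemize}
For $0\leq\nu<\frac d2$, the function $K_\nu$ is positive, and these asymptotics imply
\begin{equation}\label{eq:ratio}
\lim_{t\to\infty}\frac{K_\nu(r/t)}{K_\nu(1/t)}=r^{-\nu},\qquad
\frac{K_\nu(r/t)}{K_\nu(1/t)}\leq C\,(1+r^{-d/2})\qquad(r>0,\ t\geq2).
\end{equation}

For $\nu>-\frac d2$, the Fourier transform of $w_\nu$ is the integrable function~\cite{AS}
\begin{equation}\label{eq:what}
\hat w_\nu(\xi)=\frac{2^{1-\nu}\pi^{d/2}}{\Gamma(\frac d2+\nu)}\,\|\xi\|^\nu K_\nu(\|\xi\|).
\end{equation}

Finally, let $\mu$ be $\nu$-admissible.
We claim that $\widehat{\mu*w_\nu}=\hat\mu\,\hat w_\nu$.
This is clear for $\nu=0$.
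For $\nu>0$, the centered ball of radius $r$ has $\mu$-measure $Cr^\nu$, so $\mu*w_\nu$ is finite and grows at most polynomially.
Choose non-negative functions $w^{(n)}\in C_c^\infty$ increasing to $w_\nu$.
Then $\mu*w^{(n)}\to\mu*w_\nu$ as tempered distributions.
Moreover $\hat w^{(n)}\to\hat w_\nu$ uniformly, because $w_\nu$ is integrable.
Passing to the limit in $\widehat{\mu*w^{(n)}}=\hat\mu\,\hat w^{(n)}$ proves the claim.
Hence
\begin{equation}\label{eq:uhat}
\widehat{\mu*w_\nu}(\xi)\ \propto\ \big(\|\xi\|^\nu\hat\mu(\xi)\big)\,K_\nu(\|\xi\|),
\end{equation}
where the factor $\|\xi\|^\nu\hat\mu(\xi)$ is invariant under dilations and has constant modulus.
Since $2\nu<d$, it follows that $\mu*w_\nu\in L^2$.

\end{document}
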